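# A Short Convergence Proof for an Inexact Decomposition Algorithm in Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the convergence theorem of Tran-Dinh, Necoara and Diehl for their inexact decomposition algorithm with one primal step and two dual steps. The excessive gap condition is maintained by expanding one square and completing another, and the smoothness parameter is controlled by Bernoulli's inequality. No derivative of the smoothed dual function is used. We recover the original bound on the primal-dual gap and the original $O(1/k)$ rate for the feasibility gap. The printed statement needs two repairs in its accuracy rule and a larger feasibility constant, and we show by examples that all three are necessary.

## 1 Introduction

Network optimization, distributed control and stochastic programming lead to convex problems whose components interact only through a linear constraint:

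$$
\phi^*:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ \Big|\ x_i\in X_i\ (i=1,\dots,M),\ \ \sum_{i=1}^M(A_ix_i-b_i)=0\Big\}. \tag{1}
$$

Here $\phi_i:\mathbb R^{n_i}\to\mathbb R$ is convex and may be nonsmooth, $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $A_i\in\mathbb R^{m\times n_i}$ and $b_i\in\mathbb R^m$.

The related work falls into three groups. The first applies Nesterov's smoothing [4] and excessive gap [5] techniques to (1), see [3, 10, 11]. Our subject is the main result of Tran-Dinh, Necoara and Diehl [10, Theorem 4.2]. Its proof writes a quadratic penalty as a maximum over multipliers and changes variables inside that maximum. It then uses the Lipschitz gradient of the smoothed dual function and its derivative with respect to the smoothness parameter. The parameters are estimated through logarithms and harmonic sums.

The second group develops the same scheme with other smoothers and parameter rules [6, 8, 9]. The shortest inexact analysis known to us is [6, Lemma 2]. It treats a fixed augmented Lagrangian smoothing, keeps the maximum and the change of variables, and quotes an inexact descent lemma.

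The third group supplies two viewpoints that we borrow. Lan and Zhou [1] analyze acceleration through strong convexity of a conjugate function rather than smoothness, see also [12]. Malitsky [2] reads a primal-dual method as a primal penalty method.

**Contribution.** This paper contains the following results.

1. We prove the inexact excessive gap condition directly, by evaluating the induction hypothesis at a single point. The maximum, the change of variables and both differentiability lemmas are not needed.
2. We estimate the parameters by a monotonicity argument in which no series is summed. It holds for every value of the ratio $\alpha^*$ defined below, whereas [10, Lemma 4.2] restricts this ratio.
3. We show that [10, Theorem 4.2] fails as printed in three respects, and we prove it with these corrected. The assumptions, the rates and the primal-dual gap bound are those of [10]. Our feasibility constant is less than $1.8$ times the printed one, and no factor below $1.618$ is possible.

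The algorithm is due to [10], and the invariant is that paper's inexact form of the condition in [5]. The last step, from the invariant to the two gaps, is the standard one [10, 11] and is repeated in full.

**Paper outline.** Section 2 recalls Lagrangian duality. Section 3 introduces the smoothing and estimates one dual step. Section 4 states the algorithm and completes the proof. Section 5 and Appendix A justify the corrections and play no part in the convergence proof.

**Notation.** Vectors carry the Euclidean norm and matrices the spectral norm. We put $X:=X_1\times\dots\times X_M$, $A:=[A_1,\dots,A_M]\neq0$, $b:=\sum_ib_i$ and $r(x):=Ax-b$.

## 2 Lagrangian duality

The dual function of (1) is $g(y):=\inf_{x\in X}\{\phi(x)+y^Tr(x)\}$. Let $X^*$ be the solution set of (1) and $Y^*$ the set of maximizers of $g$.

**Assumption A.2.1.** The set $X^*$ is nonempty. Moreover, $X$ is polyhedral or its relative interior contains a solution of $Ax=b$.

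Under this assumption $Y^*\ne\emptyset$ and $\max g=\phi^*$ [7, Theorem 28.2]. Fix any $y^*\in Y^*$ and any $R\ge\|y^*\|$. The choice in [10] is $R=\max_{y\in Y^*}\|y\|$. Since $\phi^*=g(y^*)$,

$$
g(y)\le\phi^*\le\phi(x)+R\|r(x)\|\qquad(x\in X,\ y\in\mathbb R^m). \tag{2}
$$

## 3 Smoothing and inexact subproblems

**3.1. Proximity functions.** We keep the second assumption of [10] as well.

**Assumption A.3.1.** Each $X_i$ carries a continuous function $p_i$ that is strongly convex with parameter $\sigma_i>0$. Its minimizer $x_i^c$ satisfies $p_i(x_i^c)>0$, and $D_i:=\sup_{X_i}p_i<\infty$.

Put $p(x):=\sum_ip_i(x_i)$, $D_X:=\sum_iD_i$, $\alpha^*:=p(x^c)/D_X\in(0,1]$, $S:=\sum_i\sigma_i$ and

$$
L_0:=\sum_i\frac{\|A_i\|^2}{\sigma_i},\qquad L_A:=M\max_i\frac{\|A_i\|^2}{\sigma_i},\qquad C_d:=\|A\|^2\Big(\sum_i\frac{2D_i}{\sigma_i}\Big)^{1/2}+\|A^Tr(x^c)\|.
$$

Throughout, $L$ is any fixed number in $[L_0,L_A]$.

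Strong convexity enters only through *quadratic growth*: if a $\sigma$-strongly convex function $q$ attains its minimum over a convex set at $u$, then $q(x)\ge q(u)+\frac\sigma2\|x-u\|^2$ on that set. In particular $\|x_i-x_i^c\|^2\le2D_i/\sigma_i$ on $X_i$. Hence $X$ is compact and

$$
\|A^Tr(x)\|\le C_d\qquad(x\in X). \tag{3}
$$

**3.2. Inexact solutions.** For $\beta>0$ define

$$
h(x;y,\beta):=\phi(x)+y^Tr(x)+\beta p(x),\qquad g(y;\beta):=\min_{x\in X}h(x;y,\beta),\qquad f(x;\beta):=\phi(x)+\frac{\|r(x)\|^2}{2\beta}.
$$

We also write $g(y;0):=g(y)$. Since $p\le D_X$,

$$
g(y;\beta)\le g(y;\beta')+(\beta-\beta')D_X\qquad(0\le\beta'\le\beta). \tag{4}
$$

The function $h$ is the sum of the blocks $\phi_i(x_i)+y^T(A_ix_i-b_i)+\beta p_i(x_i)$.

**Definition 3.1** ([10]). A point $\tilde x\in X$ is an *$\varepsilon$-solution at $(y,\beta)$* if, for each $i$, the value of the $i$-th block at $\tilde x_i$ exceeds its minimum over $X_i$ by at most $\frac12\beta\sigma_i\varepsilon^2$.

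Let $u$ be the exact minimizer of $h(\cdot;y,\beta)$. For $0\le\varepsilon\le1$, the definition and quadratic growth give

$$
h(\tilde x;y,\beta)\le g(y;\beta)+\tfrac12\beta S\varepsilon,\qquad\|\tilde x-u\|\le\sqrt M\varepsilon. \tag{5}
$$

**Lemma 3.1.** *Let $\tilde x$ be an $\varepsilon$-solution at $(y,\beta)$ with $\varepsilon\le1$, and let $y^+:=y+\frac\beta Lr(\tilde x)$. Then*

$$
g(y;\beta)+\frac{\beta}{2L}\|r(\tilde x)\|^2\le g(y^+;\beta)+\frac\beta L\sqrt MC_d\,\varepsilon.
$$

*Proof.* Let $x\in X$ and $\tilde r:=r(\tilde x)$. By the Cauchy–Schwarz inequality, $\|A(x-u)\|^2\le L\sum_i\sigma_i\|x_i-u_i\|^2$. Quadratic growth in each block therefore gives

$$
\begin{aligned}
h(x;y^+,\beta)-g(y;\beta)&\ge\frac{\beta}{2L}\|A(x-u)\|^2+\frac\beta L\tilde r^Tr(x)\\
&=\frac\beta{2L}\|A(x-u)+\tilde r\|^2+\frac\beta{2L}\|\tilde r\|^2-\frac\beta L\tilde r^TA(\tilde x-u).
\end{aligned}
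$$

Drop the first square, bound the last term by (3) and (5), and minimize over $x$. ∎

## 4 Convergence of the algorithm with one primal step and two dual steps

**4.1. The algorithm.** The input consists of $\beta^0>0$ and an accuracy level $\tilde\varepsilon\ge0$.

**Algorithm 4.1** ([10], see Remark 4.1).

**Initialization.** Set $\tau_0:=\frac{\sqrt5-1}2$, $\beta_1^0:=\beta^0$, $\beta_2^0:=L_A/\beta^0$ and $C_0:=\beta^0\big(\frac S2+\frac{\sqrt MC_d}{L}\big)$. Let $\bar x^0$ be a $\min\{1,\tilde\varepsilon/C_0\}$-solution at $(0,\beta^0)$, and set $\bar y^0:=\frac{\beta^0}Lr(\bar x^0)$.

**Iteration.** For $k=0,1,\dots$:

*Step 1.* Set $\varepsilon_k:=\min\{1,\tau_k\tilde\varepsilon/Q_k\}$, where

$$
Q_k:=\frac{\tau_k\beta_1^kS}2+\sqrt M\Big[\frac{\beta_1^k}LC_d+\tau_k(1-\tau_k)\Big(\frac{C_d}{\beta_2^k}+\|A\|\|\bar y^k\|\Big)\Big].
$$

*Step 2.* Set $z^k:=r(\bar x^k)/\beta_2^k$ and $\hat y^k:=(1-\tau_k)\bar y^k+\tau_kz^k$. Compute an $\varepsilon_k$-solution $\tilde x^k$ at $(\hat y^k,\beta_1^k)$.

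*Step 3.* Set $\bar x^{k+1}:=(1-\tau_k)\bar x^k+\tau_k\tilde x^k$ and $\bar y^{k+1}:=\hat y^k+\frac{\beta_1^k}Lr(\tilde x^k)$.

*Step 4.* With $\alpha_k:=p(\tilde x^k)/D_X\in[\alpha^*,1]$, set $\beta_1^{k+1}:=(1-\alpha_k\tau_k)\beta_1^k$ and $\beta_2^{k+1}:=(1-\tau_k)\beta_2^k$.

*Step 5.* Let $\tau_{k+1}\in(0,1)$ solve $\tau_{k+1}^2=(1-\tau_{k+1})(1-\alpha_k\tau_k)\tau_k^2$.

**End.**

*Remark 4.1.* The sequence $\delta_k$ in the algorithm of [10] is identically $\tilde\varepsilon$, so we have omitted it. There are two other differences, both needed by Proposition 5.2.

(a) We cap the accuracies at $1$. The proof of [10, Lemma 4.3] assumes this, but the printed algorithm does not enforce it.

(b) The printed algorithm has $L_0$ in the dual steps and $L_A$ in $C_0$ and $Q_k$, while its analysis treats them as equal. Taking $L=L_0$ keeps its steps, and taking $L=L_A$ keeps its accuracies. The printed combination is covered too: it is a run of Algorithm 4.1 with $L=L_0$ and accuracy level $(L_A/L_0)\tilde\varepsilon$. Theorem 4.1 thus applies to it with $c_0$ multiplied by $L_A/L_0\le M$.

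**4.2. The step size and the smoothness parameters.** Put $N_k:=\frac12(1+\alpha^*)\tau_0k+1$.

**Lemma 4.1.** *For all $k\ge0$,*

$$
\text{(a) }\ \beta_1^k\beta_2^{k+1}=L_A\tau_k^2,\qquad
\text{(b) }\ \beta_2^{k+1}\le\frac{L_A}{\beta^0}\tau_k,\qquad
\text{(c) }\ \tau_k\le\frac{\tau_0}{N_k},\qquad
\text{(d) }\ \beta_1^k\le\frac{\beta^0}{(\tau_0k+1)^{\alpha^*}}.
$$

*Proof.* (a) This holds for $k=0$ because $1-\tau_0=\tau_0^2$. Steps 4 and 5 multiply both sides by the same factor.

(b) Since all $\alpha_j\le1$, we have $\beta_2^{k+1}/\beta_2^0\le\beta_1^k/\beta_1^0$. By (a) these two ratios have product $\tau_k^2$, so the smaller is at most $\tau_k$.

(c) With $t_k:=1/\tau_k$, Step 5 reads

$$
t_{k+1}(t_{k+1}-1)=\frac{t_k^2}{1-\alpha_k\tau_k}. \tag{6}
$$

Hence $(t_{k+1}-\frac12)^2\ge t_k^2+\alpha^*t_k+\frac14\ge(t_k+\frac{\alpha^*}2)^2$, so $t_{k+1}\ge t_k+\frac{1+\alpha^*}2$.

(d) Put $B_k:=(\beta^0/\beta_1^k)^{1/\alpha^*}$ and $\rho:=B_{k+1}/B_k=(1-\alpha_k\tau_k)^{-1/\alpha^*}$. Then $\rho\ge(1-\alpha_k\tau_k)^{-1}$, and Bernoulli's inequality gives $\rho\ge1+\tau_k$. By (6),

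$$
t_{k+1}(t_{k+1}-1)\le\rho t_k^2\le\rho t_k(\rho t_k-1).
$$

Thus $t_{k+1}\le\rho t_k$, which says that $B_k\tau_k$ is nondecreasing. As $B_0=1$, we get $B_{k+1}\ge B_k+B_k\tau_k\ge B_k+\tau_0$, and so $B_k\ge\tau_0k+1$. ∎

**4.3. The inexact excessive gap condition.** The next lemma gives the invariant of the method.

**Lemma 4.2.** *For all $k\ge0$ we have $f(\bar x^k;\beta_2^k)\le g(\bar y^k;\beta_1^k)+\tilde\varepsilon$.*

*Proof.* Let $\varepsilon$ be the accuracy of $\bar x^0$. By $L\le L_A$, (5) and Lemma 3.1,

$$
f(\bar x^0;\beta_2^0)\le h(\bar x^0;0,\beta^0)+\frac{\beta^0}{2L}\|r(\bar x^0)\|^2\le g(\bar y^0;\beta^0)+C_0\varepsilon,
$$

and $C_0\varepsilon\le\tilde\varepsilon$.

Now assume the claim for $k$. Drop the index $k$ and write $+$ for $k+1$. Expanding the square of $r(\bar x^+)=(1-\tau)r(\bar x)+\tau r(\tilde x)$ and using Lemma 4.1(a), we find

$$
\frac{\|r(\bar x^+)\|^2}{2\beta_2^+}=(1-\tau)\frac{\|r(\bar x)\|^2}{2\beta_2}+\tau z^Tr(\tilde x)+\frac{\beta_1}{2L_A}\|r(\tilde x)\|^2.
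$$

Since $\phi$ is convex, it follows that

$$
f(\bar x^+;\beta_2^+)\le(1-\tau)f(\bar x;\beta_2)+\tau h(\tilde x;z,\beta_1)+\frac{\beta_1}{2L}\|r(\tilde x)\|^2-\tau\beta_1p(\tilde x). \tag{7}
$$

Let $u$ minimize $h(\cdot;\hat y,\beta_1)$ over $X$. The induction hypothesis gives $f(\bar x;\beta_2)\le h(u;\bar y,\beta_1)+\tilde\varepsilon$. As $h$ is affine in $y$,

$$
\begin{aligned}
(1-\tau)h(u;\bar y,\beta_1)+\tau h(\tilde x;z,\beta_1)
&=(1-\tau)h(u;\hat y,\beta_1)+\tau h(\tilde x;\hat y,\beta_1)+\tau(1-\tau)(z-\bar y)^TA(\tilde x-u)\\
&\le g(\hat y;\beta_1)+\Big[\frac{\tau\beta_1S}2+\sqrt M\tau(1-\tau)\Big(\frac{C_d}{\beta_2}+\|A\|\|\bar y\|\Big)\Big]\varepsilon,
\end{aligned}
$$

where the inequality uses (3) and (5). Inserting this into (7) and applying Lemma 3.1 yields

$$
f(\bar x^+;\beta_2^+)\le\big[g(\bar y^+;\beta_1)-\tau\beta_1p(\tilde x)\big]+\big[(1-\tau)\tilde\varepsilon+Q\varepsilon\big].
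$$

By Step 4, $\tau\beta_1p(\tilde x)=(\beta_1-\beta_1^+)D_X$, so (4) bounds the first bracket by $g(\bar y^+;\beta_1^+)$. By Step 1, the second is at most $\tilde\varepsilon$. ∎

**4.4. The convergence theorem.** We can now prove the corrected form of [10, Theorem 4.2].

**Theorem 4.1.** *Let Assumptions A.2.1 and A.3.1 hold. Let $k\ge0$ and $c_0\ge0$, and run Algorithm 4.1 with $0\le\tilde\varepsilon\le c_0/(\tau_0k+1)$. Then*

$$
-R\|A\bar x^{k+1}-b\|\le\phi(\bar x^{k+1})-g(\bar y^{k+1})\le\frac{\beta^0D_X+c_0}{[0.5(\sqrt5-1)k+1]^{\alpha^*}} \tag{8}
$$

*and*

$$
\|A\bar x^{k+1}-b\|\le\frac{C_f}{0.25(\sqrt5-1)(1+\alpha^*)k+1}, \tag{9}
$$

*where*

$$
C_f:=2\tau_0\frac{L_A}{\beta^0}R+\tau_0\sqrt{2L_A\Big(D_X+\frac{c_0}{\tau_0\beta^0}\Big)}.
$$

*As $k\to\infty$ and $\tilde\varepsilon\to0$, both $\phi(\bar x^k)$ and $g(\bar y^k)$ tend to $\phi^*$, and $\operatorname{dist}(\bar x^k,X^*)\to0$. If $Y^*$ is bounded, as it is taken to be in [10], then also $\operatorname{dist}(\bar y^k,Y^*)\to0$.*

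*Proof.* Drop the index $k+1$, and put $F:=\|r(\bar x)\|$ and $E:=\beta_1D_X+\tilde\varepsilon$. By (2), Lemma 4.2 and (4),

$$
-RF\le\phi(\bar x)-g(\bar y)\le E-\frac{F^2}{2\beta_2}. \tag{10}
$$

With Lemma 4.1(d) this proves (8). The two ends of (10) form a quadratic inequality in $F$, which gives

$$
F\le2\beta_2R+\sqrt{2\beta_2E}. \tag{11}
$$

By Lemma 4.1(a)–(c), $\beta_2\le\tau_0L_A/(\beta^0N_k)$ and $\beta_1\beta_2\le\tau_0^2L_A/N_k^2$. Also $\tilde\varepsilon\le c_0/N_k$. Substituting these into (11) proves (9).

As $k\to\infty$ and $\tilde\varepsilon\to0$, we have $E\to0$ and $F\to0$. The values converge because $\phi^*-RF\le\phi(\bar x)\le g(\bar y)+E\le\phi^*+E$. By continuity, every cluster point is optimal. The distances tend to zero because $X$ is compact, and because a finite concave function with a nonempty bounded set of maximizers has bounded superlevel sets [7, Corollary 8.7.1]. ∎

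*Remark 4.2.* In [10], convergence "to a solution" is deduced directly from the two estimates. We read it as convergence to the solution set, which is what they imply. When solutions are not unique, we do not claim convergence to a single point.

## 5 Tightness of the statement

**5.1. The feasibility constant.** The constant printed in [10] is

$$
C_f^{\rm pr}=(3-\sqrt5)\frac{L_A}{\beta^0}R+\tau_0\sqrt{L_A(D_X+c_0/\beta^0)}.
$$

Since $3-\sqrt5=2\tau_0^2$, we have $C_f\le\sqrt{2/\tau_0}\,C_f^{\rm pr}<1.8\,C_f^{\rm pr}$.

The difference has two sources. First, the factor $2$ under the root in (11) appears in the proof in [10] but not in the statement. Second, that proof uses the bound $\tau_j\ge1/(j+1/\tau_0)$, which by (6) fails at $j=1$ whenever $\alpha_0>\tau_0$.

For a run in which this bound does hold, Step 4 telescopes to $\beta_2^{k+1}\le\tau_0^2L_A/(\beta^0N_k)$. Then (11) gives exactly $C_f^{\rm pr}$ with the factor $2$ restored. In general, the coefficients of $R$ and $\sqrt{D_X}$ in $C_f$ cannot be lowered.

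**Proposition 5.1.** *Suppose that $a_1,a_2\ge0$ are absolute constants such that every run with $M=1$ and $\tilde\varepsilon=0$ satisfies*

$$
\|r(\bar x^{k+1})\|\le\frac{a_1L_AR/\beta^0+a_2\sqrt{L_AD_X}}{N_k}\qquad(k\ge0),
$$

*where $R=\max_{y\in Y^*}\|y\|$. Then $a_1\ge2\tau_0$ and $a_2\ge\sqrt2\,\tau_0$.*

For these runs Algorithm 4.1 coincides with the printed algorithm. Letting $c_0\to0$ shows that (9) is false with $\lambda C_f^{\rm pr}$ in place of $C_f$ for every $\lambda<1/\tau_0=1.618\ldots$ We make no optimality claim for the coefficient of $c_0$.

**5.2. The accuracy rule.** Neither repair in Remark 4.1 can be left out.

**Proposition 5.2.** *The upper bound in (8) can fail at $k=0$ in each of the following cases:*

*(a) the accuracies are not capped;*

*(b) the dual steps use $L_0$ while $C_0$ and $Q_k$ use $L_A$.*

Both propositions are proved in Appendix A.

## 6 Concluding remarks

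The convergence of the inexact algorithm with two dual steps rests on quadratic growth of the primal subproblem, the expansion of the penalty term, and the monotonicity of $B_k\tau_k$. Lemma 3.1 serves both the starting point and the main iteration, and each term of $Q_k$ comes from one use of (5). For exact subproblem solutions, the argument gives the best absolute coefficients in the feasibility bound. We have not treated the switching variant in [10, Section 5].

## A The details of the examples

*A.1. The proof of Proposition 5.1.* Take $M=m=1$, $X=[0,1]$, $A=\sigma_1=\beta^0=1$ and $0<b<1$, so that $L=L_A=1$.

Consider first the *stalled* recursion, obtained by setting $\bar x^0=\tilde x^j=0$ and $\alpha_j=\alpha\in[0,1]$ for all $j$. Parts (a) and (b) of Lemma 4.1 remain valid, and (6) gives $t_j\sim(1+\alpha)j/2$. Steps 2 and 3 become

$$
\bar y^{j+1}=(1-\tau_j)\bar y^j-\tau_jb/\beta_2^{j+1}.
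$$

Hence $e_j:=-\beta_2^j\bar y^j/b-\frac12$ satisfies $e_0=\frac12$ and

$$
0\le e_{j+1}=(1-\tau_j)^2e_j+\frac{\tau_j^2}2\le(1-\tau_j)e_j+\tau_j\cdot\frac{\tau_j}2.
$$

Since $\tau_j\to0$ and $\prod_j(1-\tau_j)=0$, we get $e_j\to0$. As $|\hat y^j-\bar y^{j+1}|\le1$, it follows that

$$
\kappa_k:=1+\max_{j\le k}|\hat y^j|\sim\frac b{2\beta_2^{k+1}}.
$$

For each $k$ we now give two problems on which the algorithm stalls through iteration $k$, so that $\|r(\bar x^{k+1})\|=b$.

*The coefficient $a_1$.* Let $\alpha=1$. Then $\beta_1^k=\beta_2^k\sim1/k$ and $\kappa_k\sim bk/2$. Take $\phi(x)=\kappa_kx$ and $p(x)=P+\frac12(1-x)^2$ with $P>0$. Then $p(0)=D_X$ and $Y^*=\{-\kappa_k\}$.

The initial subproblem has derivative $\kappa_k-1\ge0$ at $0$. Subproblem $j\le k$ has derivative $\kappa_k+\hat y^j-\beta_1^j\ge0$ there. By induction the algorithm stalls, so

$$
bN_k\le a_1\kappa_k+a_2\sqrt{P+1/2}.
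$$

Letting $k\to\infty$ gives $a_1\ge(1+\alpha^*)\tau_0$, and $\alpha^*\to1$ as $P\to\infty$.

*The coefficient $a_2$.* Let $\alpha=0$. Then $\beta_1^k=1$, $\beta_2^{k+1}\sim4/k^2$ and $\kappa_k\sim bk^2/8$. Take $\phi=0$ and $p(x)=P+\kappa_kx+\frac12x^2$. Then $Y^*=\{0\}$ and $\bar x^0=0$.

Subproblem $j\le k$ has derivative $\hat y^j+\beta_1^j\kappa_k$ at $0$. Along the stalled recursion this quantity is continuous in $\alpha$ and is at least $1$ at $\alpha=0$. For small $P>0$ the algorithm therefore stalls, with $\alpha=P/D_X$. Letting $P\to0$ gives

$$
b(\tau_0k/2+1)\le a_2\sqrt{\kappa_k+1/2}.
$$

Letting $k\to\infty$ gives $a_2\ge\tau_0\sqrt{2b}$. Finally let $b\to1$. ∎

*A.2. The proof of Proposition 5.2.* In both cases $m=1$, $b=0$, $X_1=[-1,1]$ and $A_1=\sigma_1=\beta^0=1$.

(a) Take $M=1$, $p(x)=\frac12(1+x^2)$ and $\phi(x)=K|x|$ with $K\ge1$. Choose $\bar x^0=\tilde x^0=1$. Then $\bar y^0=\hat y^0=1$, the two subproblem errors are at most $K+\frac32$, and $C_0$ and $Q_0$ do not depend on $K$.

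Without the cap, these choices are admissible for some $\tilde\varepsilon=c_0=O(\sqrt K)$. But $\phi(\bar x^1)-g(\bar y^1)\ge K-\phi^*=K$, which exceeds the bound $1+c_0$ for large $K$.

(b) Take $\phi_1(x)=x/2$ and $p_1(x)=\frac12x^2+M^{-1}$. For $2\le i\le M$ take $X_i=\{0\}$, $A_i=0$, $\phi_i=0$, $\sigma_i=M^{-2}$ and $p_i=M^{-3}$. Then $L_0=1$, $L_A=M$, $C_d=\sqrt3$ and $g(y)=-|y+\frac12|$. The $\varepsilon$-solutions at $(0,1)$ are the points of $X$ with $|x_1+\frac12|\le\varepsilon$.

Let $\tilde\varepsilon=c_0=\frac12$ and $M\to\infty$. Then $S\to1$, $D_X\to\frac12$ and $C_0\to\frac12$. For large $M$ we may thus choose $\bar x^0=0$, which gives $\bar y^0=\hat y^0=0$, $Q_0\to\tau_0/2$ and $\varepsilon_0\to1$.

Choose $\tilde x_1^0=\varepsilon_0-\frac12$. Then $\bar x_1^1\to\tau_0/2$ and $\bar y^1\to\frac12$. Hence $\phi(\bar x^1)-g(\bar y^1)\to1+\tau_0/4$, whereas $\beta^0D_X+c_0\to1$. ∎
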